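# A Distributional Geiringer-like Theorem: After Non-homologous Recombination the Wins of an Action Are a Sum of Independent Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose –** Mitavskiy, Rowe and Cannings proposed to evaluate actions by recombining a sample of rollouts at equivalent states, and they found the limiting mean frequency of every schema. This paper asks for the probability law of the score that an action receives in a recombined population.

**Design/Methodology/Approach –** A population is encoded as a wiring of a directed network that contains no cycle. We average the determinant of a graph Laplacian over wirings with cycles allowed, where an argument of Marcus, Spielman and Srivastava controls the zeros. The wirings without cycles are then recovered as the term of lowest degree.

**Findings –** For every finite population, the set of rollouts that win after recombination is strongly Rayleigh. In particular, the number of wins of an action is distributed exactly as a sum of independent Bernoulli variables. For arbitrary terminal payoffs, the score obeys every Chernoff bound that holds for independent simulation. The analogous negative dependence fails for schemata and for discounted payoffs.

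**Practical implications –** The bounds require no inflation of the sample and do not involve the number of observations or the heights of the rollouts. They give a closed-form, finite-sample test of whether a proposed similarity relation on the states discards information.

**Originality/value –** Negative dependence of this kind was available when the observed transitions form an acyclic graph. It is proved here for arbitrary networks with feedback, through a new real stable polynomial attached to the trail decompositions of a directed graph.

## 1. Introduction

Monte-Carlo methods evaluate an action by simulating plays, called rollouts, that begin with it. When states are only partly observable, many simulated states look alike, and the continuation that followed one of them could have followed another. Mitavskiy, Rowe and Cannings [13] turned this into a genetic operator: two rollouts that pass through equivalent states, possibly at different heights, exchange their tails. They proved that repeated recombination leads to the uniform distribution on the populations reachable from the sample. They also proved that, as the sample is replicated more and more times, the limiting frequency of a schema tends to its probability under the empirical Markov chain. Later work allowed more general similarity relations [12] and proposed to evaluate actions by sending independent walkers through that chain [14].

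These results concern means. We ask the next question:

> *What is the distribution of the score of an action in one recombined population, and how does it compare with the score of independent walkers?*

Recombined rollouts share a fixed stock of transitions and must use up all of it. This can make them positively correlated: in Example 19, one rollout fitting a schema makes it more likely that another does. Nevertheless, the number of wins of an action always has the law of a sum of independent coin flips, and its exponential moments never exceed those of the independent walkers.

The simplest cases are known. With one equivalence class and rollouts of height one, the number of wins is hypergeometric, and the two assertions are due to Vatutin and Mikhailov [16] and to Hoeffding [9]. If the transitions between classes form an acyclic graph, as they do in a homologous population, recombination amounts to a sequence of independent shuffles. The theory of Borcea, Brändén and Liggett [5] for the symmetric exclusion process then applies; see also [10].

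For non-homologous populations there is in general no such sequence. The shuffles are conditioned on leaving no closed cycle of unused transitions, an event whose probability can be exponentially small. The contribution of this paper is to carry negative dependence through that conditioning.

Our analytic tool is the random swap lemma of Marcus, Spielman and Srivastava [11], devised for Ramanujan graphs. The closest work we know on the same combinatorial objects is Anari's [3]. For Euler tours of digraphs with all in-degrees and out-degrees equal to two, he shows that the generating polynomial of the local choices at the vertices is Hurwitz stable, and he proves rapid mixing of a local chain. Our polynomial instead records which links belong to the same rollout. It is stable in the upper half-plane, which is the property that yields negative dependence.

## 2. Overview

Section 3 contains the definitions and all the main statements, and a reader interested only in applications may stop there. Section 4 proves the main theorem and its consequences for a fixed population. Section 5 computes the variance under inflation, justifies the statistical test, and shows by examples where the theory ends.

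## 3. Mathematical Framework and Statement of the Distributional Geiringer-like Theorem

### 3.1. Populations and Their Networks

We recall the setting of [13].

**Definition 1.** A *state* is a pair consisting of a *class* $i$ and a letter. A *rollout* consists of an action, a nonempty sequence of states and a terminal label. Its *height* is its number of states. A *population* $P$ is an ordered list of $b$ rollouts in which no state or terminal label occurs twice.

Any two states of the same class determine two involutions on populations. The crossover $\chi$ exchanges the tails beginning at these states if they lie in different rollouts, and does nothing otherwise. The crossover $\nu$ exchanges just the two states. We write $[P]$ for the orbit of $P$ under all these involutions. The *inflation* $P_m$ consists of $m$ formally distinct copies of every rollout of $P$.

Throughout, $Q$ is uniformly distributed on $[P]$. By [13], this is the limiting distribution of the recombination chain. Let $\pi(s)$ be the terminal label of the $s$-th rollout of $Q$, and let $N_s(i,j)$ be the number of times class $j$ directly follows class $i$ in that rollout.

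Fix a real *payoff* function $\phi$ on the terminal labels and a set $A\subseteq\{1,\dots,b\}$. Typically $A$ indexes the rollouts that begin with a given action, a set which crossover does not change. The *score* is
$$T=\sum_{s\in A}\phi(\pi(s)).$$
When $\phi$ takes only the values $0$ and $1$, we call $T$ the *number of wins*.

**Definition 2.** A *network* is a finite directed multigraph whose vertices are *starts*, *ends* and *classes*, and whose arcs are called *links*. A start meets exactly one link, which leaves it. An end meets exactly one link, which enters it. For each class $i$, the sets $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ of entering and leaving links have the same size $d_i\ge1$. We write $n_{ij}$ for the number of links from class $i$ to class $j$, where $i=j$ is allowed.

The *network of* $P$ has a start for each rollout, an end for each terminal label, and a link for each pair of consecutive entries of a rollout.

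**Definition 3.** The *forward walk* on the network of $P$ repeatedly follows a uniformly chosen leaving link until it reaches an end. The *backward walk* follows uniformly chosen entering links until it reaches a start. Both terminate almost surely, because every class lies on a rollout.

Let $V(i)$ be the expected payoff of the forward walk from class $i$, and put $V(f)=\phi(f)$ at an end $f$. For a link $e$ leaving a class, put
$$\delta_e=V(\text{head of }e)-V(\text{tail of }e),\qquad\text{so that}\qquad\sum_{e\in\mathrm{Out}(i)}\delta_e=0. \tag{1}$$
Let $a(i)$ be the probability that the backward walk from $i$ finishes at a start in $A$. Finally, let $Y_1,\dots,Y_b$ be the payoffs of independent forward walks, the $s$-th begun at the first class of the $s$-th rollout, and put
$$\mu=\sum_{s\in A}\mathbb E\,Y_s,\qquad v=\sum_{s\in A}\operatorname{Var}Y_s .$$

The forward walk is the empirical Markov chain that appears in [13]. The numbers $V(i)$, $a(i)$, $\mu$ and $v$ are obtained from $P$ by solving linear systems.

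### 3.2. Stable Polynomials

**Definition 4.** A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane $\mathbb H$. A random subset $U$ of a finite set is *strongly Rayleigh* if $\mathbb E\prod_{s\in U}x_s$ is stable.

Strongly Rayleigh sets are *negatively associated*: increasing functions of disjoint groups of the indicators $\mathbf 1\{s\in U\}$ have nonpositive covariance [5, Theorem 4.9]. We use the following standard facts.

**Lemma 5** (see [17, Lemma 2.4]). *Each of these operations takes a stable polynomial to a stable polynomial or to zero: identifying two variables; differentiating; giving a variable a real value; and replacing $g(x,w)$ by $w^dg(x,-1/w)$, where $d\ge\deg_w g$. A coefficientwise limit of stable polynomials of bounded degree is stable or zero.*

### 3.3. The Statement of the Theorems

**Theorem 6 (Stability of recombination).** *For every population $P$, the polynomial*
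$$G(x,y,w)=\mathbb E\prod_{s=1}^{b}\Big(x_s+y_{\pi(s)}+\sum_{i,j}N_s(i,j)\,w_{ij}\Big)$$
*is stable.*

**Theorem 7 (The Distributional Geiringer-like Theorem).** *The following hold for every population $P$.*

*(a) For any set $W$ of terminal labels, $\{s:\pi(s)\in W\}$ is strongly Rayleigh. So is $\{\pi(s):s\in A\}$. So is the set of rollouts of $Q$ that visit any given class.*

*(b) The number of wins $T$ has the law of a sum of at most $|A|$ independent Bernoulli variables, with total mean $\mu$. If $\operatorname{Var}T>0$ and $\Phi$ is the standard normal distribution function, then*
$$\sup_u\Big|\Pr\big(T\le\mu+u\sqrt{\operatorname{Var}T}\big)-\Phi(u)\Big|\le(\operatorname{Var}T)^{-1/2}.$$
*The numbers of wins of different actions are negatively associated.*

*(c) For every real payoff function and every real $\theta$,*
$$\mathbb E\,e^{\theta T}\le\prod_{s\in A}\mathbb E\,e^{\theta Y_s}.$$
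*In particular, if the payoffs lie in $[0,1]$, then for all $u>0$,*
$$\Pr\big(|T-\mu|>\sqrt{2vu}+u/3\big)\le2e^{-u}. \tag{2}$$

*(d) For any real transition rewards $\rho_{ij}$, the returns $R_s=\phi(\pi(s))+\sum_{i,j}\rho_{ij}N_s(i,j)$ satisfy $\operatorname{Cov}(R_s,R_t)\le0$ for $s\ne t$. In particular, the heights of two different rollouts are never positively correlated.*

**Example 8.** Omitting the letters, let $P$ consist of
$$(\alpha,1,2,1,f_1),\quad(\alpha,1,2,1,f_2),\quad(\beta,2,f_3),\quad(\beta,2,f_4),$$
and let $f_3,f_4$ be the wins. By Lemmas 12 and 13 below, all rearrangements of these transitions into four rollouts are equally likely. If $k$ of the $\alpha$-rollouts win, then $k$ of the $\beta$-rollouts lose, and $2-k$ round trips between the classes are distributed among four rollouts. The weights are therefore $\binom2k^2\binom{5-k}{3}$, and the number of wins of $\alpha$ has generating function
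$$(10+16t+t^2)/27 .$$
This is the law of two independent coins with biases $\frac13\pm\frac{\sqrt6}9$. The biases are irrational, so the coins cannot be events in $[P]$.

Under inflation the variance becomes explicit, which gives a second-order companion to the theorem of [13].

**Theorem 9.** *Let $T_m$ be the score of the $m|A|$ copies of the rollouts in $A$, in a uniform element of $[P_m]$. Then $\mathbb E\,T_m=m\mu$ and*
$$\lim_{m\to\infty}\frac{\operatorname{Var}T_m}{m}=v_\infty:=\sum_i a(i)\big(1-a(i)\big)\sum_{e\in\mathrm{Out}(i)}\delta_e^2 .$$
*For payoffs in $\{0,1\}$, the variable $(T_m-m\mu)/\sqrt m$ converges in law to $\mathcal N(0,v_\infty)$.*

The last statement concerns the original sample, before any recombination.

**Corollary 10 (A test of the similarity relation).** *Suppose the actions are fixed in advance and the rollouts are generated independently, with the law of the first class depending only on the action. Suppose the later classes and the final payoff follow one time-homogeneous absorbing Markov chain, with finitely many payoff values, all in $[0,1]$. Then (2) holds for the score of the sample itself, with $\mu$ and $v$ computed from that same sample.*

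The corollary applies even when most classes occur only a few times. Using the discrepancy between Monte-Carlo and Markov-chain values to detect partial observability is an idea of Allen et al. [2]. Conditional tests of the Markov property carried out by simulation appear in [4].

## 4. Deriving the Distributional Geiringer-like Theorem

### 4.1. Wirings and the Orbit of a Population

**Definition 11.** A *wiring* $\sigma$ of a network consists of a bijection $\mathrm{In}(i)\to\mathrm{Out}(i)$ for every class $i$. The relations $e\to\sigma(e)$ divide the links into *paths*, one from each start to an end, and *cycles*. A wiring is *acyclic* if it has no cycle.

For distinct $e,e'\in\mathrm{In}(i)$, the composition $\sigma\circ(e\,e')$ exchanges the successors of $e$ and $e'$. Three cases matter.

- If $e,e'$ lie on different paths, these paths exchange their tails. We call this a *switch*.
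- If they lie on the same path, a cycle containing exactly one of them is cut out.
- If one lies on a cycle and the other on a path, the cycle is inserted into the path.

In particular, two acyclic wirings that differ by one transposition differ by a switch.

The population $P$ defines an acyclic wiring $\sigma^0$ of its network. Let $K$ be the set of wirings reachable from $\sigma^0$ by switches.

**Lemma 12.** *If $\sigma$ is uniform on $K$, the sequences of classes and terminal labels along its paths have the same joint law as those along the rollouts of $Q$.*

*Proof.* Consider pairs $(\sigma,\lambda)$, where $\sigma\in K$ and $\lambda$ assigns the states of each class $i$ bijectively to $\mathrm{Out}(i)$. Writing each state at the tail of its link turns a pair into a population.

The crossover $\chi$ lifts to an involution that either switches $\sigma$ or does nothing. The crossover $\nu$ lifts to a transposition in $\lambda$. These lifts generate a group that is transitive on the pairs, and the map to populations is equivariant. Its image is therefore $[P]$, and its fibres have equal size. ∎

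Crossover cannot act inside one rollout, so $K$ need not contain every acyclic wiring. Call a class *shared* in a wiring if two different paths enter it. Let $D$ be the set of classes that are shared in no member of $K$. The next proof adapts the classical cut-and-reinsert argument for Euler tours (see [15]).

**Lemma 13.** *$K$ is the set of all acyclic wirings that agree with $\sigma^0$ at the classes in $D$.*

*Proof.* Members of $K$ clearly have these properties. For the converse, consider a wiring $\omega$ with exactly one cycle $C$. Call $(x,y)$ an *insertion* if $x\in C$ and $y\notin C$ are links with the same head, and call such a link $y$ a *contact*.

*Claim. If $\omega\circ(x_0\,y_0)\in K$ for some insertion at a class outside $D$, then $\omega\circ(x\,y)\in K$ for every insertion.*

Let $K'$ be the set of wirings reachable from $\omega$ by switches. All of them have the cycle $C$ and the same insertions. If $\omega_1,\omega_2\in K'$ differ by a switch, then $\omega_1\circ(x\,y)$ and $\omega_2\circ(x\,y)$ are acyclic and differ by a conjugate transposition, hence by a switch. It is therefore enough to connect the different insertions by switches for any one member of $K'$.

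*Case 1: some $\omega_1\in K'$ has contacts on two different paths.* Let $(x,y)$ and $(x',y')$ be insertions with $y,y'$ on different paths of $\omega_1$. In $\omega_1\circ(x\,y)$ the link $x'$ lies on the path of $y$, so $\omega_1\circ(x\,y)\circ(x'\,y')$ is obtained from it by a switch. This acyclic wiring also differs from $\omega_1\circ(x'\,y')$ by one transposition. The two insertions are thus connected by switches. Two insertions with contacts on the same path are connected through a third whose contact lies on another path.

*Case 2: in every member of $K'$, all contacts lie on one path.* We show that this is impossible. Let $D'$ be the set of classes shared in no member of $K'$. We first observe:

(∗) Suppose $y$ precedes $z$ on a path of $\omega$, and $y,z$ lie on a common path in every member of $K'$. Then all links from $y$ up to, but excluding, $z$ have heads in $D'$.

Otherwise, take a shortest sequence of switches after which one of those heads is shared. None of these switches occurs at those heads, so the stretch from $y$ to $z$ is intact. One more switch then separates $y$ from $z$, a contradiction.

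The head of a contact lies in $D'$, since every link outside $C$ with that head is a contact. By (∗), all contacts lie in one maximal run $R$ of consecutive links of a path of $\omega$ with heads in $D'$. If $z\notin C$ has the same head as a link of $R$, the two links lie on a common path throughout $K'$, so (∗) gives $z\in R$.

Hence $R\cup C$ contains every link that has the same head as one of its members. In $\omega\circ(x_0\,y_0)$, the links of $R\cup C$ are consecutive on one path. No switch can involve any of them, so they remain consecutive throughout $K$. The head of $x_0$ then belongs to $D$, contrary to assumption. This proves the claim.

Now let $\tau$ be acyclic and agree with $\sigma^0$ on $D$. Choose $\sigma\in K$ that disagrees with $\tau$ on as few links as possible, and suppose $\sigma(e)\ne\tau(e)$. The head of $e$ is not in $D$. Put $e'=\sigma^{-1}(\tau(e))$. The wiring $\omega=\sigma\circ(e\,e')$ has fewer disagreements with $\tau$, so it is not in $K$. It therefore has exactly one cycle $C$, and $\sigma$ is obtained from it by an insertion at a class outside $D$.

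Since $\tau$ is acyclic, some $x\in C$ has $\tau(x)\notin C$. With $y=\omega^{-1}(\tau(x))$, the pair $(x,y)$ is an insertion. By the claim, $\omega\circ(x\,y)$ lies in $K$, and it has still fewer disagreements with $\tau$. This contradiction shows that $\tau=\sigma\in K$. ∎

### 4.2. Random Swaps and the Laplacian of a Wiring

Let $E$ be a finite set and $Z=\operatorname{diag}(z_e:e\in E)$. Let $M$ be a random real matrix with $n$ rows and with columns indexed by $E$, taking finitely many values. For a real symmetric $n\times n$ matrix $B$, put
$$F_B(z)=\mathbb E\det\big(Z+M^{\mathsf T}BM\big).$$
Call $M$ *good* if $F_B$ is stable for every such $B$.

The following is a half-plane form of the random swap lemma [11, Lemma 3.7]. We include a proof, which follows the rank-two argument given there.

**Lemma 14.** *Every deterministic $M$ is good. If $M$ is good, $S$ is the permutation matrix of a transposition, and $\xi$ is a Bernoulli variable independent of $M$, then $S^{\xi}M$ is good.*

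*Proof.* For $z\in\mathbb H^E$ and a complex vector $u\ne0$, the number $u^*(Z+M^{\mathsf T}BM)u$ has positive imaginary part. This gives the first assertion.

Let $M$ be good and $c\in\mathbb R^n$. A determinant is affine along a rank-one direction, so
$$F_{B+tcc^{\mathsf T}}=F_B\cdot(1+t\gamma_{B,c}),\qquad
\gamma_{B,c}=\frac{\mathbb E\big[c^{\mathsf T}M\operatorname{adj}(Z+M^{\mathsf T}BM)M^{\mathsf T}c\big]}{F_B}.$$
The function $\gamma_{B,c}$ is holomorphic on $\mathbb H^E$. We claim that it either vanishes identically or has negative imaginary part everywhere.

It vanishes if $M^{\mathsf T}c=0$ almost surely. Otherwise,
$$\gamma_{B,c}(\zeta,\dots,\zeta)\sim\mathbb E\|M^{\mathsf T}c\|^2/\zeta$$
as $\zeta\to\infty$ along the positive imaginary axis. The function is then nonconstant and takes a value in the lower half-plane. It takes no nonzero real value, because $F_{B+tcc^{\mathsf T}}$ is stable for every real $t$. By the open mapping theorem it omits $0$ as well. Since $\mathbb H^E$ is connected, the claim follows.

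Write $S=I-hh^{\mathsf T}$, where $h$ is the difference of two coordinate vectors, and put $g=-Bh+\frac12(h^{\mathsf T}Bh)h$. Then
$$SBS-B=hg^{\mathsf T}+gh^{\mathsf T}=c_+c_+^{\mathsf T}-c_-c_-^{\mathsf T},\qquad c_\pm=(h\pm g)/\sqrt2 .$$
With $B_0=B-c_-c_-^{\mathsf T}$ and $p=\Pr(\xi=1)$, the polynomial associated with $S^\xi M$ and $B$ is
$$(1-p)F_B+pF_{SBS}=F_{B_0}\cdot\big(1+(1-p)\gamma_{B_0,c_-}+p\,\gamma_{B_0,c_+}\big).$$
On $\mathbb H^E$, the last factor either equals $1$ or has negative imaginary part. The product is therefore nonzero. ∎

The next proposition is the central step.

**Proposition 15.** *Consider any network with link set $E$, an acyclic wiring $\sigma^0$, and any set $D$ of classes. Let $\mathcal K$ be the set of acyclic wirings that agree with $\sigma^0$ on $D$. Then*
$$\sum_{\sigma\in\mathcal K}\ \prod_{r\text{ a path of }\sigma}\Big(\sum_{e\in r}z_e\Big) \tag{3}$$
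*is stable.*

*Proof.* Let $\sigma$ be uniform among *all* wirings that agree with $\sigma^0$ on $D$, cycles allowed.

A uniform permutation of $\{1,\dots,d\}$ is a product of fixed transpositions, each included independently with a suitable probability. To see this, include $(j\ \ j{+}1)$ in the product $(1\,2)(2\,3)\cdots(d{-}1\ \ d)$ with probability $j/(j+1)$. The image of $d$ is then uniform. Multiply on the right by an independent uniform permutation fixing $d$, and use induction.

Doing this at each class outside $D$, we can write
$$\sigma=\sigma^0\circ t_1^{\xi_1}\circ\cdots\circ t_k^{\xi_k},$$
where the $\xi_l$ are independent Bernoulli variables and each $t_l$ transposes two links with the same head.

Let $J=\bigcup_i\mathrm{In}(i)$, and define $M_\sigma:\mathbb R^E\to\mathbb R^J\oplus\mathbb R^J$ by
$$M_\sigma u=\big((u_e)_{e\in J},\,(u_{\sigma(e)})_{e\in J}\big).$$
We have $M_{\sigma\circ t}=S_tM_\sigma$, where $S_t$ transposes two coordinates of the second summand. By Lemma 14, $M_\sigma$ is good.

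Take $B=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}$. Then $L_\sigma=M_\sigma^{\mathsf T}BM_\sigma$ is the matrix of the form $\sum_{e\in J}(u_e-u_{\sigma(e)})^2$. It is the Laplacian of the graph on $E$ whose components are the paths and cycles of $\sigma$. If the network has $b$ starts, the polynomial
$$\varepsilon^{-b}\,\mathbb E\det(\varepsilon Z+L_\sigma) \tag{4}$$
is thus stable for every $\varepsilon>0$.

The determinant factors over the components. A path $r$ has one spanning tree, so by the matrix-tree theorem it contributes $\varepsilon\sum_{e\in r}z_e+O(\varepsilon^2)$. A cycle contributes $O(\varepsilon)$, because its Laplacian is singular. Every wiring has exactly $b$ paths, so any wiring with a cycle contributes $O(\varepsilon)$ to (4).

As $\varepsilon\to0$, (4) therefore tends to a positive multiple of (3). This limit is nonzero, so it is stable by Lemma 5. ∎

**Corollary 16.** *Let $\sigma$ be uniform on $\mathcal K$. The set of starts whose paths finish in a given set $W$ of ends is strongly Rayleigh. So is the set of ends reached from a given set of starts.*

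*Proof.* In (3), substitute $x_s$ for the variable of the link leaving start $s$ and $y_f$ for that of the link entering end $f$. If one link does both, substitute $x_s+y_f$. Set all other variables to $0$. This shows that $\mathbb E\prod_s(x_s+y_{\pi(s)})$ is stable, where $\pi(s)$ is the end reached from $s$.

Differentiate in every $y_f$ with $f\notin W$, and set the remaining $y_f$ to $0$. The result is the nonzero polynomial $\mathbb E\prod_{s:\pi(s)\in W}x_s$. The second assertion is symmetric. ∎

### 4.3. The Mean and the Variance of the Score

For $\sigma\in K$ and a link $e$, let $I_e$ indicate that the path through $e$ has its start in $A$, and let $\phi_e$ be the payoff at its end. The first identity below is closely related to the comparison of unbiased and maximum likelihood value estimators by Grünewälder and Obermayer [8].

**Lemma 17.** *For every $A$ and $\phi$ we have $\mathbb E\,T=\mu$ and*
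$$\operatorname{Var}T=\sum_i\frac1{4d_i}\sum_{e,e'\in\mathrm{Out}(i)}(\delta_e-\delta_{e'})\,\mathbb E\big[(I_e-I_{e'})^2(\phi_e-\phi_{e'})\big]. \tag{5}$$

*Proof.* Telescoping along the paths and then using (1), we get
$$T-\mu=\sum_i\sum_{e\in\mathrm{Out}(i)}I_e\delta_e=\sum_i\frac1{2d_i}\sum_{e,e'\in\mathrm{Out}(i)}(I_e-I_{e'})(\delta_e-\delta_{e'}). \tag{6}$$

For $e,e'\in\mathrm{Out}(i)$, consider the involution of $K$ that exchanges their predecessors when they lie on different paths, and otherwise does nothing. It interchanges $I_e$ and $I_{e'}$, and it subtracts $(I_e-I_{e'})(\phi_e-\phi_{e'})$ from $T$. Hence
$$\mathbb E[I_e-I_{e'}]=0,\qquad\mathbb E[T(I_e-I_{e'})]=\tfrac12\,\mathbb E\big[(I_e-I_{e'})^2(\phi_e-\phi_{e'})\big].$$
Taking the expectation of (6) gives the mean. Multiplying (6) by $T$ first gives (5). ∎

### 4.4. Deriving Theorems 6 and 7

*Proof of Theorem 6.* By Lemma 13, Proposition 15 applies with $\mathcal K=K$. In (3), give the link leaving start $s$ the variable $x_s$, the link entering end $f$ the variable $y_f$, and every link from $i$ to $j$ the variable $w_{ij}$. By Lemma 12, the result is $|K|\cdot G$. ∎

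*Proof of Theorem 7.* (a) The first two assertions are Corollary 16 with $\mathcal K=K$.

For the third, fix a class $i$. If $i\in D$, exactly one rollout visits it. The generating polynomial is then a nonzero linear form with nonnegative coefficients, which is stable.

Suppose $i\notin D$, and put $d=d_i$. Cut the network at $i$: give every link of $\mathrm{Out}(i)$ a new start as its tail, and every link of $\mathrm{In}(i)$ a new end as its head. Let $K^*$ be the set of acyclic wirings of the cut network that agree with $\sigma^0$ on $D$. Every member of $K$ restricts to a member of $K^*$.

For $\tau\in K^*$, let $U(\tau)$ be the set of old starts whose paths reach a new end, and put $k=|U(\tau)|$. Then $d-k$ paths join new starts to new ends, and $k$ paths join new starts to old ends. To extend $\tau$ to an acyclic wiring of the original network, we distribute the first kind into $k$ ordered lists, one for each start in $U(\tau)$, and finish each list with a path of the second kind. For $k\ge1$ the number of ways is
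$$\frac{(d-1)!}{(k-1)!}\,k!=k\,(d-1)!,$$
and for $k=0$ there are none. All these extensions lie in $K$ by Lemma 13, and in each of them the rollouts visiting $i$ are those in $U(\tau)$.

Writing $x^U=\prod_{s\in U}x_s$, we must therefore show that $\sum_\tau|U(\tau)|\,x^{U(\tau)}$ is stable. Apply Corollary 16 to the set of new ends, and identify the variables of the new starts. This shows that
$$g(x,w)=\sum_{\tau\in K^*}x^{U(\tau)}w^{\,d-|U(\tau)|}$$
is stable. The derivative of $w^dg(x,-1/w)$ in $w$, evaluated at $w=-1$, is $(-1)^{d-1}\sum_\tau|U(\tau)|\,x^{U(\tau)}$. This is nonzero, so it is stable by Lemma 5.

(b) In the generating polynomial of the set of winning rollouts, put $x_s=t$ for $s\in A$ and $x_s=1$ otherwise. Then $\mathbb E\,t^T$ is stable, so its roots are real. Its coefficients are nonnegative and sum to $1$, so it is a product of at most $|A|$ factors $1-p+pt$ with $0<p\le1$. The mean is given by Lemma 17.

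The normal approximation is the Berry–Esseen theorem, whose constant is less than $1$, since the third absolute central moment of a Bernoulli variable is at most its variance. Negative association follows from (a), because different actions have disjoint index sets.

(c) and (d) Give the variables $y_f$ and $w_{ij}$ in Theorem 6 any real values. We obtain a stable polynomial $\mathbb E\prod_s(x_s+\ell_s)$ with real random variables $\ell_s$. Put $c(U)=\mathbb E\prod_{s\in U}\ell_s$.

Let $s,t\notin U$ be distinct. Differentiate in the variables outside $U\cup\{s,t\}$, and set those in $U$ to zero. This shows that
$$c(U)\,x_sx_t+c(U\cup\{t\})\,x_s+c(U\cup\{s\})\,x_t+c(U\cup\{s,t\})$$
is stable or zero. A real polynomial $c_0xy+c_1x+c_2y+c_3$ with $c_0c_3>c_1c_2$ is neither, since $y=-(c_1x+c_3)/(c_0x+c_2)$ maps $\mathbb H$ into $\mathbb H$. Hence
$$c(U)\,c(U\cup\{s,t\})\le c(U\cup\{s\})\,c(U\cup\{t\}). \tag{7}$$
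With $\ell_s=R_s$ and $U=\emptyset$, this is (d).

Now take $\ell_s=e^{\theta\phi(\pi(s))}$. Every $c(U)$ is positive, and (7) says that $c(U\cup\{s\})/c(U)$ does not increase as $U$ grows. Thus $c(A)\le\prod_{s\in A}c(\{s\})$. Lemma 17, applied to the set $\{s\}$ and the payoff $e^{\theta\phi}$, gives $c(\{s\})=\mathbb E\,e^{\theta Y_s}$. This proves the first assertion of (c).

For payoffs in $[0,1]$, Bernstein's bound for the independent $Y_s$ now gives
$$\log\mathbb E\,e^{\theta(T-\mu)}\le\frac{v\theta^2}{2(1-|\theta|/3)}\qquad(|\theta|<3).$$
This implies (2) by the usual Chernoff argument [6, Sections 2.4 and 2.8]. ∎

## 5. Further Consequences and the Limits of the Theorem

We need one classical count. Merging all starts and ends of a network into one vertex gives a balanced digraph, in which each acyclic wiring extends to $(b-1)!$ Euler tours. The BEST theorem [1] and the matrix-tree theorem therefore give the number of acyclic wirings as
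$$\Big(\prod_i d_i!\Big)\det\big(I-(n_{ij}/d_i)\big). \tag{8}$$

### 5.1. Deriving the Central Limit Theorem (Theorem 9)

Inflation does not change $V$ or the $\delta_e$, so $\mathbb E\,T_m=m\mu$ by Lemma 17. For $m\ge2$, every class is shared in $P_m$. By Lemma 13, the random wiring is then uniform on all acyclic wirings.

Apply (5) to $P_m$. Two copies of the same link contribute zero. By symmetry, all $m^2$ pairs of copies of two distinct links contribute equally. Thus $\operatorname{Var}T_m/m$ equals the right side of (5), with the sums and the $d_i$ taken in the network of $P$, and with each expectation evaluated for one fixed copy of $e$ and of $e'\ne e$.

We find the limiting law of the paths through these two copies. Fix two walks from a start to an end in the network of $P$, with repeated links allowed. Mark an occurrence of $e$ in the first and of $e'$ in the second. Let $j_1,\dots,j_q$ list all their visits to classes.

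There are $(1+o(1))m^q$ ways to lift the two walks to pairwise distinct links of $P_m$, with the marked occurrences sent to the fixed copies. The acyclic wirings containing a given lift correspond to the acyclic wirings of the network with those two paths deleted. The deletion changes each $md_i$ and $mn_{ij}$ by a bounded amount. The determinant in (8) therefore tends to the same nonzero value as before the deletion, and a given lift has probability
$$(1+o(1))\prod_{l=1}^q(md_{j_l})^{-1}.$$

Summed over the lifts, this tends to $\prod_ld_{j_l}^{-1}$. That is the probability that four independent walks, backward from the tails of $e,e'$ and forward from their heads, produce the two marked walks. These limits sum to $1$, so the convergence holds in total variation. Consequently, for distinct $e,e'\in\mathrm{Out}(i)$,
$$\mathbb E\big[(I_e-I_{e'})^2(\phi_e-\phi_{e'})\big]\longrightarrow2a(i)\big(1-a(i)\big)(\delta_e-\delta_{e'}).$$
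By (1), $\sum_{e,e'}(\delta_e-\delta_{e'})^2=2d_i\sum_e\delta_e^2$, and the formula for $v_\infty$ follows.

The convergence in law follows from Theorem 7(b) when $v_\infty>0$, and from Chebyshev's inequality when $v_\infty=0$. ∎

The constant $v_\infty$ has the form of the gap between the asymptotic variances of Monte-Carlo and temporal-difference estimation studied by Cheikhi and Russo [7]. Here the sample is fixed and arbitrary, and all the randomness comes from crossover.

### 5.2. Deriving the Test (Corollary 10)

The *record* of a population is obtained by replacing the terminal labels with their payoffs and erasing the letters. Exchanging tails partitions the records into finite equivalence classes. The class $O$ of the record of $P$ consists of the records of the members of $[P]$.

Under the hypothesis, the probability of a record is a product of initial and transition probabilities. It is therefore constant on $O$, as are $\mu$ and $v$.

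Replacing labels by payoffs commutes with all crossovers, so its fibres on $[P]$ have equal size. Because of the crossovers $\nu$, each record in $O$ occurs with all $\prod_id_i!$ placements of the letters. The record of a uniform $Q\in[P]$ is thus uniform on $O$. It has the same law as the record of the sample conditioned on $O$. Apply (2) and average over $O$. ∎

### 5.3. What Cannot Be Improved

**Example 18.** Let $p_j=k_j/m_j$ be any finite list of rational biases. For each $j$, take $m_j$ rollouts of height one through class $j$, of which exactly one begins with $\alpha$ and exactly $k_j$ win. The classes are shuffled independently, so the number of wins of $\alpha$ is a sum of independent coins with biases $p_j$.

Theorem 7(b) is therefore a characterization. For a given $|A|$, the closure of the set of possible laws of the number of wins is exactly the set of laws of sums of $|A|$ independent Bernoulli variables.

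**Example 19.** Let $P$ consist of
$$(\alpha,1,2,3,4,5,f_1),\quad(\alpha,1,2,3,4,5,f_2),\quad(\beta,4,3,2,1,f_3).$$
Consider the schema $h=(\alpha,1,2,3,4,5,\#)$ of [13], that is, the set of rollouts beginning with these six entries.

Every class is shared, and (8) gives $992$ acyclic wirings. There are $2^5$ paths from the first start that fit $h$. After one of them is deleted, (8) gives $5$ acyclic wirings, and in exactly one of these the second rollout also fits $h$. Each $\alpha$-rollout therefore fits $h$ with probability $5/31$, while both do so with probability
$$\frac1{31}>\Big(\frac5{31}\Big)^2 .$$
The number of rollouts fitting $h$ has generating function $(22+8t+t^2)/31$, whose roots are not real. So Theorem 7(b) does not extend to schemata.

Now let $f_1,f_2$ be the wins, and multiply each payoff by $\eta^{\text{height}}$ for a discount factor $\eta$. The discounted payoff of an $\alpha$-rollout, divided by $\eta^5$, tends to the indicator of $h$ as $\eta\to0$. For small $\eta$, the two discounted payoffs are thus positively correlated. So Theorem 7(d) does not extend to discounted returns.

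## 6. Conclusions and Open Questions

In every finite population, homologous or not, the number of wins of an action after recombination has the law of a sum of independent coin flips. For arbitrary terminal payoffs, the exponential moments of the score are at most those of independent simulation from the empirical chain. Both facts come from the stability of (3), which holds for the trail decompositions of any network.

Two questions remain open. The proof does not compute the biases of the coins, and we do not know whether they, or even the exact variance (5), can be found in polynomial time. We also do not know whether the same negative dependence holds at finite times when the crossovers are chosen uniformly at random.
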